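# A Grid Theorem for Causal Graphs and the Complexity of Counterfactual Reasoning with Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual reasoning on a structural causal model (SCM) is known to cost at most quadratically more than associational reasoning, provided both use an algorithm based on treewidth or causal treewidth. We prove a comparison that holds for all algorithms and all causal graphs, even with binary variables. Suppose that any method, however tailored to a graph, estimates the probability of evidence on all binary SCMs with that graph. Then exact counterfactual reasoning on the graph costs at most a quasi-polynomial in the cost of that method, assuming a weak non-uniform version of the exponential time hypothesis. The three levels of the causal hierarchy therefore admit quasi-polynomial algorithms on exactly the same classes of graphs, and we characterize these classes. For methods that compile models into decomposable circuits, the comparison is unconditional. The results follow from a polynomial grid theorem for causal graphs. A graph with no narrow decomposition contains one of two structures, and either one can encode an NP-hard problem with a single bit per node.

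## 1 Introduction

The causal hierarchy sorts questions about a system into three kinds [Pearl, 2009]. An *associational* question asks what a symptom says about a fault. An *interventional* question asks what a repair would achieve. A *counterfactual* question asks whether a device that failed would have survived had it been repaired. A fully specified structural causal model (SCM) determines all three answers. The three kinds differ in the information they need. Our subject is whether they also differ in the computation they need.

Han, Chen and Darwiche [2023] asked whether a causal graph can make associational and interventional reasoning tractable while leaving counterfactual reasoning intractable. They ruled this out for algorithms governed by treewidth or causal treewidth. Passing to the twin network of Balke and Pearl [1994] takes either parameter from $w$ to at most $2w+1$. This compares two upper bounds, so it leaves room for another algorithm that makes associational reasoning easy on wide graphs without helping counterfactual reasoning.

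If variables may have any number of values, that room is easily closed. One stores at each node the pair of its values in the two worlds, and the counterfactual query becomes an associational query on the same graph. The difficulty lies with fixed cardinalities, as in models of digital circuits. A counterfactual query on a binary SCM passes two bits through each node, and an algorithm for binary SCMs only has to cope with one.

We settle the question for binary variables, up to a quasi-polynomial. Section 3 measures a graph by its *exogenous width*, which bounds the cost of counterfactual reasoning. Section 4 contains our main structural result: a graph of large exogenous width contains a large *root forest* or a large *mixer*, and both support hard associational queries with binary mechanisms. Section 5 deduces, under a complexity hypothesis, that all levels of the hierarchy are quasi-polynomially tractable on the same classes of graphs. Section 6 gives an unconditional version for compiled circuits.

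The closest earlier result is due to Chandrasekaran, Srebro and Harsha [2008]. Combined with the polynomial grid theorem of Chekuri and Chuzhoy [2016], it shows that binary undirected models are hard on every graph of large treewidth. We follow their use of non-uniform reductions. Their conclusion fails for SCMs, since a binary SCM with one root has at most two states whatever its treewidth. The lower bounds of Grohe [2007], Marx [2010] and Kwisthout et al. [2010] need unbounded cardinalities and do not require variables to be functional. Mossé et al. [2024] compare the levels of the hierarchy for satisfiability, where no model is given.

## 2 Technical Preliminaries

We fix our conventions here. All proofs appear in Appendix A, and logarithms are to base two.

### 2.1 Models and Queries

Let $G$ be a DAG with $n\ge2$ nodes. Nodes without parents are *roots* and the others are *internal*. The *family* of a node consists of the node and its parents. An SCM on $G$ gives each node a finite domain with at least two values. Roots have independent distributions with rational probabilities. Each internal node has a *mechanism*, a function of its parents given as a table. The SCM is *binary* if every domain is $\{0,1\}$. We write
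$$\|G\|=\sum_X 2^{|\mathrm{family}(X)|},\qquad \lambda=\log\|G\|.$$
Thus $\|G\|$ counts the table entries of a binary SCM. Both $\log n$ and the size of every family are at most $\lambda$.

Observations and interventions concern internal nodes. The event $\mathbf y_{\mathbf x}$ says that $\mathbf Y=\mathbf y$ under the intervention $\mathbf X=\mathbf x$, which may be empty. An *$N$-world query* asks for the probability of a conjunction of such events with at most $N$ distinct interventions. Conditional probabilities are ratios of these. Associational queries use only the empty intervention, interventional queries have $N=1$, and standard counterfactual queries have $N=2$. *Quasi-polynomial* in $s$ means at most $2^{(\log s)^{O(1)}}$.

### 2.2 Tree Decompositions and Causal Treewidth

The *skeleton* of $G$ is its underlying undirected graph. The *moral graph* also joins any two parents of a node. A *tree decomposition* is a tree of node sets, called *bags*, in which every edge lies in a bag and the bags containing any given node form a nonempty subtree. *Treewidth* is the least possible size of a largest bag, minus one.

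*Causal treewidth* refines this notion [Darwiche, 2021; Chen and Darwiche, 2022]. Start from a tree whose leaves each host one family, with every family hosted at least once. The *separator* of an edge consists of the variables that occur on both of its sides. An internal variable $X$ may be *thinned* from the separator of an edge in two cases:

1. The edge lies on a path between two hosts of the family of $X$, and all separators on this path contain $X$.
2. At a non-leaf end of the edge, no other separator contains $X$.

The *cluster* of a leaf is its family, and the cluster of any other tree node is the union of its separators. Causal treewidth is the least size of a largest cluster after thinning, minus one, over trees of polynomial size.

### 2.3 Root Paths and Closures

A *root path* is a directed path that starts at a root, possibly with only one node. A *linkage* is a set of node-disjoint root paths.

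The *closure* $\mathrm{cl}(Z)$ of a node set $Z$ consists of the nodes $X$ such that every root path ending at $X$ meets $Z$. A node outside $Z$ is in $\mathrm{cl}(Z)$ exactly when it is internal and all its parents are in $\mathrm{cl}(Z)$. Hence the values of $Z$ determine those of $\mathrm{cl}(Z)$. We will often use that a root path avoiding $Z$ also avoids $\mathrm{cl}(Z)$.

The *rank* of a node set $S$ is the least $|Z|$ with $S\subseteq\mathrm{cl}(Z)$. This is the rank function of a strict gammoid [Mason, 1972].

## 3 The Exogenous Width of Causal Graphs

A large bag is cheap if few variables determine it. Adler [2008] used this idea for database queries with functional dependencies, and we use it in the following form.

**Definition 1.** The *exogenous width* $\mathrm{xw}(G)$ is the least $w$ such that the moral graph of $G$ has a tree decomposition whose bags all have rank at most $w$.

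For example, a graph with one root has exogenous width $1$, however large its families are. The next theorem supplies the upper bound that the rest of the paper matches.

**Theorem 1.** *Let $w=\mathrm{xw}(G)$.*

*(a) The causal treewidth of $G$ is at least $w-1$.*

*(b) An $N$-world query on an SCM with graph $G$ and cardinalities at most $d$ can be answered exactly in time $(nd^N)^{O(w)}$ times a polynomial in the input size. No decomposition has to be supplied.*

## 4 The Structure of Wide Causal Graphs

An undirected graph of large treewidth has a large grid minor. Such a minor is of little use in an SCM, because only roots vary freely and their values travel only along directed paths. We need obstructions that respect both restrictions.

### 4.1 Root forests and mixers

**Definition 2.** A *root forest* is a set of node-disjoint trees in $G$, each directed away from a root of $G$. Its *contact graph* has one vertex per tree, with two trees adjacent if an edge of $G$ joins them. The *order* of the forest is the treewidth of its contact graph.

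**Definition 3.** A *mixer of order $k\ge2$* is a subgraph $H$ of $G$, a partition of its nodes into *layers* $V_1,\dots,V_k$, and a linkage of $k$ paths in $H$, called *wires*, such that:

1. no edge of $H$ leads to an earlier layer;
2. for every layer and every ordered pair of distinct wires $P,Q$, some directed path of $H$ inside that layer leads from a node of $P$ to a node of $Q$.

A root forest has independent variables spread throughout a highly connected graph. A mixer receives its variables at one end and lets them interact repeatedly. Mixers resemble the fences of directed grid theory [Reed et al., 1996; Kawarabayashi and Kreutzer, 2015]. The directed grid theorem itself does not apply here, since directed treewidth is trivial on DAGs.

**Theorem 2 (Grid theorem).** *There is a constant $C$ such that for every DAG $G$ and integer $k\ge2$, if $\mathrm{xw}(G)\ge(k\lambda)^C$, then $G$ contains a root forest of order at least $k$ or a mixer of order $k$. Conversely, either structure implies $\mathrm{xw}(G)\ge k$.*

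Appendix B shows that neither structure can be omitted and that the dependence on $\lambda$ cannot be removed.

The proof first finds a highly connected system of root paths in which each node lies on $O(\lambda^2)$ paths. A node with a large domain could serve all of its paths at once. A binary node cannot, and most of the work goes into removing this overlap. Where paths meet sparsely, we reassign the nodes to disjoint trees. Where they meet densely, the meetings themselves produce one of the two structures.

### 4.2 Encoding with binary mechanisms

Both structures can express the independent sets of a planar graph.

**Theorem 3.** *There is a constant $C$ with the following property. Let $m\ge2$ and $\mathrm{xw}(G)\ge(m\lambda)^C$. Let $J$ be a planar graph with at most $m$ vertices, all of degree $1$, $2$ or $3$. Then there are binary mechanisms for $G$, evidence $\mathbf e$, and distinct roots $U_x$ for $x\in V(J)$ such that an instantiation of the $U_x$ extends to an instantiation of all roots that produces $\mathbf e$ if and only if $\{x:U_x=1\}$ is independent in $J$.*

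*These objects can be computed from $J$ in time polynomial in $\|G\|$, given an advice string of polynomial length that depends only on $G$ and $m$.*

Each mechanism in the construction depends on at most three parents. The hardness therefore comes from the graph.

## 5 Counterfactual Reasoning Beyond Treewidth-Based Algorithms

To cover every algorithm, we allow a separate one for each graph. An *estimator* for $G$ is a Boolean circuit that reads binary mechanisms for $G$, root probabilities given as fractions of $(n+4)$-bit integers, and evidence $\mathbf e$. It outputs a fraction within a factor of two of $\Pr(\mathbf e)$. We use the following weak form of the non-uniform exponential time hypothesis, stated for all large input lengths.

**Hypothesis H.** There is $\varepsilon>0$ such that, for all sufficiently large $q$, no Boolean circuit of size at most $2^{q^\varepsilon}$ decides the satisfiability of 3-CNFs with $q$ clauses.

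**Theorem 4.** *Under Hypothesis H there is a constant $C$ such that every DAG $G$ with an estimator of size at most $\sigma$, where $\sigma\ge\|G\|$, satisfies $\mathrm{xw}(G)\le(\log\sigma)^C$.*

Together with Theorem 1, this compares the levels of the hierarchy on each individual graph.

**Corollary 1.** *In the setting of Theorem 4, every $N$-world query on every SCM with graph $G$ and cardinalities at most $d$ can be answered exactly in time $d^{N(\log\sigma)^{O(1)}}$ times a polynomial in the input size.*

The algorithm is the same for all graphs and needs no access to the estimator. For classes of graphs we obtain a characterization.

**Corollary 2.** *Under Hypothesis H, the following are equivalent for every class $\mathcal G$ of DAGs.*

1. *The probability of evidence can be estimated within a factor of two in quasi-polynomial time on binary SCMs with graphs in $\mathcal G$.*
2. *Associational queries on these SCMs can be answered exactly in quasi-polynomial time.*
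3. *The same holds for interventional queries.*
4. *The same holds for two-world counterfactual queries.*
5. *The same holds for queries with polylogarithmically many worlds, on SCMs of arbitrary cardinalities with graphs in $\mathcal G$.*
6. *$\mathrm{xw}(G)\le(\log\|G\|)^{O(1)}$ for $G\in\mathcal G$.*

The class need not be computable or closed under any operation. The criterion has to involve the size of the graph, because adding exponentially many isolated nodes makes any graph tractable for binary variables.

## 6 Counterfactual Reasoning with Compiled Circuits

Many exact methods compile a model into a smooth, decomposable arithmetic circuit with nonnegative constants [Darwiche, 2003]. Such a circuit yields a circuit of no greater size in decomposable negation normal form (DNNF) for the *support* of the model, the set of instantiations with positive probability. One replaces sums by disjunctions, products by conjunctions, and constants by truth values. For these methods we need no hypothesis.

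**Theorem 5.** *There is a constant $C$ such that the following holds for every DAG $G$ and every $\sigma\ge\|G\|$. If the support of every binary SCM on $G$ has a DNNF of size at most $\sigma$, then $\mathrm{xw}(G)\le(\log\sigma)^C$. In particular, the time bound of Corollary 1 holds for $G$.*

The circuit may be chosen after seeing the mechanisms. The theorem thus covers compilers that exploit specific functions or context-specific independence.

## 7 Conclusion

We showed that, under Hypothesis H, no class of causal graphs separates counterfactual from associational reasoning by more than a quasi-polynomial, even when all variables are binary. Exogenous width characterizes the classes on which both take quasi-polynomial time, and root forests and mixers are the obstructions to small width. Our results concern the worst case over mechanisms on a given graph, and we have not optimized the exponents, which are large. It remains open whether polynomial-time associational reasoning on the binary SCMs of a class implies polynomial-time counterfactual reasoning on them.

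## A Proofs

We use three standard facts about tree decompositions. For any vertex set $T$, deleting a suitable bag leaves at most half of $T$ in each component. If connected vertex sets intersect pairwise, some bag meets them all. A graph of treewidth less than $k$ has at most $k$ times as many edges as vertices.

We also use the following published results.

**(T1) Cut-matching game** [Khandekar et al., 2009]. Let $T$ have even size, and assign to every bisection of $T$ a perfect matching between its halves. Then some $O(\log^2|T|)$ of these matchings, with repetitions allowed, form a multigraph in which at least $|S|/2$ edges leave every set $S$ with $|S|\le|T|/2$.

**(T2) Confluent flows** [Chen et al., 2007]. Let a digraph have at most $n$ sinks and nonnegative demands at its nodes. Suppose the demands can be routed to the sinks with load at most $D$ at every node, counting its own demand. Then they can be routed along disjoint trees directed towards the sinks with load at most $D(1+\ln n)$.

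**(T3) Grids.** There is a polynomial $\pi$ such that every graph of treewidth at least $\pi(r)$ has an $r\times r$ grid minor [Chekuri and Chuzhoy, 2016]. Given a planar graph with $m$ vertices and maximum degree at most three, a subdivision of it in an $O(m)\times O(m)$ grid can be found in polynomial time [Tamassia and Tollis, 1989].

**(T4) DNNFs.** Conditioning and existential quantification take linear time on DNNFs [Darwiche, 2001]. A monotone CNF of bounded arity, bounded degree and treewidth $r$ needs DNNFs of size $2^{\Omega(r)}$ [Amarilli et al., 2020, Corollary 8.5].

### Proof of Theorem 1

Let $\Gamma$ be the skeleton or the moral graph of $G$. A *split* of a node set $T$ in $\Gamma$ is a partition $(A,B)$ of $T$ together with a set $Z$ such that $|Z|<\min(|A|,|B|)$ and every $A$–$B$ path of $\Gamma$ meets $\mathrm{cl}(Z)$. The next lemma adapts the separator recursion of Robertson and Seymour [1995].

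**Lemma 1.** *If every set of $m$ nodes has a split, then $\Gamma$ has a tree decomposition with bags of rank at most $2m$. It can be built in polynomial time from at most $n$ splits.*

*Proof.* Assume $n\ge m$, as otherwise one bag suffices. Write $\partial K$ for the set of neighbors of $K$ outside $K$. Given a connected set $K$ such that $\partial K$ has rank less than $m$, we decompose $\Gamma[K\cup\partial K]$ with $\partial K$ in the top bag. Applying this to the components of $\Gamma$ proves the lemma.

Choose a set $T$ of $m$ nodes that meets $K$ and has $\partial K\subseteq\mathrm{cl}(T)$. Take a split $(A,B,Z)$ of $T$. The top bag is
$$\beta=\partial K\cup\bigl(K\cap(T\cup\mathrm{cl}(Z))\bigr)\subseteq\mathrm{cl}(T)\cup\mathrm{cl}(Z).$$
Let $K'$ be a component of $\Gamma[K\setminus\beta]$. Then $K'$ is smaller than $K$ and $\partial K'\subseteq\beta$. The component of $\Gamma-\mathrm{cl}(Z)$ containing $K'$ misses $A$ or $B$, say $B$.

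Suppose a root path to some $X\in\partial K'$ avoids $A\cup Z$. It avoids $\mathrm{cl}(Z)$, so $X\in\mathrm{cl}(T)$ and the path meets $B$. This joins $B$ to $K'$ in $\Gamma-\mathrm{cl}(Z)$, a contradiction. Hence $\partial K'\subseteq\mathrm{cl}(A\cup Z)$. Since $|A\cup Z|<m$, we can recurse on each $K'$ and attach the resulting top bags to $\beta$. ∎

*Proof of Theorem 1(a).* Both thinning rules preserve the following invariant: each leaf that mentions $X$ is joined to a host of the family of $X$ by a path whose separators all contain $X$. Indeed, the first rule leaves a host in both resulting pieces, and the second removes a dead end.

Let $S$ and $S'$ be the separator of an edge before and after thinning. If $X\in S\setminus S'$, then $X$ is internal and, by the invariant, its family is hosted on both sides of the edge. So its parents lie in $S$. Induction in topological order gives $S\subseteq\mathrm{cl}(S')$. The original clusters form a tree decomposition of the moral graph, and each lies in the closure of its thinned cluster. ∎

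*Proof of Theorem 1(b).* Let $T$ have $m=3(w+1)$ nodes. In an optimal decomposition, take a bag whose deletion leaves at most $m/2$ nodes of $T$ in each component. Group $T$ by these components, with nodes of the bag as singletons. Groups of size at most $m/2$ can be divided into two parts of size at least $m/3>w$. The bag lies in the closure of at most $w$ nodes, so $T$ has a split in the moral graph. Exhaustive search finds one in time $n^{O(w)}$. Trying successive values of $w$ in Lemma 1 gives a decomposition in which each bag $\beta$ comes with a set $Z_\beta$ of $O(w)$ nodes such that $\beta\subseteq\mathrm{cl}(Z_\beta)$.

Give each internal node the tuple of its values in the $N$ worlds. This tuple is a function of the values of its parents, which we evaluate on demand. The query is now a conjunction of conditions on single nodes. For each bag $\beta$, enumerate the instantiations of $Z_\beta$ and evaluate the rest of $\mathrm{cl}(Z_\beta)$. This lists $d^{O(Nw)}$ instantiations of $\beta$, including all those of positive probability. Restricting the jointree algorithm to these lists discards only zero terms and gives the stated time. ∎

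### Proof of Theorem 2

For a collection $\mathcal P$ of paths, let $I(\mathcal P)$ be the graph on $\mathcal P$ in which two paths are adjacent if they share a node. When $\mathcal P$ consists of several linkages, paths from different linkages count as different vertices.

#### Large width gives a few highly connected linkages

A *chain* from $x$ to $y$ is a sequence of at least two paths in which consecutive paths intersect, the first contains $x$, and the last contains $y$.

**Lemma 2.** *Let $T$ be a set of $2\kappa$ nodes with no split in the skeleton, and let $(A,B)$ be a bisection of $T$. There are two linkages and a perfect matching between $A$ and $B$ such that each matched pair is joined by a chain of paths from these linkages, and no path occurs in two chains.*

*Proof.* Take a copy $G^+$ of $G$ and a reversed copy $G^-$. Add an edge $X^+\to X^-$ for each node $X$, and an edge $U^-\to U^+$ for each root $U$.

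Suppose fewer than $\kappa$ nodes meet all directed paths from $A^-$ to $B^+$. Delete them, and let $Z$ be the set of their originals. If $X\notin\mathrm{cl}(Z)$, a root path to $X$ avoiding $Z$ gives a surviving directed cycle through $X^+$ and $X^-$. An edge $X\to Y$ gives both $X^+\to Y^+$ and $Y^-\to X^-$. Since $T$ has no split, some skeleton path from $A$ to $B$ avoids $\mathrm{cl}(Z)$. All copies of its nodes lie in one surviving strong component, a contradiction.

By Menger's theorem there are $\kappa$ disjoint directed paths from $A^-$ to $B^+$. Cut them at the edges between the copies. The pieces in $G^+$ start at roots and the pieces in $G^-$ end at roots. They form the two linkages and the required chains. ∎

We next use the cut-matching game to certify large treewidth, an approach familiar from the work of Chekuri and Chuzhoy.

**Lemma 3.** *If $\kappa$ is a positive integer and $\mathrm{xw}(G)>4\kappa\lambda$, then some collection $\mathcal P$ made of $c=O(\lambda^2)$ linkages satisfies $\mathrm{tw}(I(\mathcal P))+1\ge\kappa/(2c)$.*

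*Proof.* Suppose every set of $2\kappa$ nodes has a split in the skeleton. Lemma 1 then decomposes the skeleton with ranks at most $4\kappa$. Adding to each bag the parents of its nodes gives a decomposition of the moral graph. If a bag was in $\mathrm{cl}(Z)$, it is now in the closure of the union of the families of $Z$. Hence $\mathrm{xw}(G)\le4\kappa\lambda$, a contradiction.

So some set $T$ of $2\kappa$ nodes has no split. Lemma 2 and (T1) give an expanding multigraph on $T$ made of $\gamma=O(\lambda^2)$ matchings. Let $\mathcal P$ consist of their $c=2\gamma$ linkages. Represent each $x\in T$ by the path at its end of its chain for the first matching. These representatives are distinct.

Let $p=\mathrm{tw}(I(\mathcal P))+1$. There is a set $\mathcal S$ of at most $p$ paths such that each component of $I(\mathcal P)-\mathcal S$ has at most $\kappa$ representatives. Delete a matching edge if its chain, or the representative of one of its ends, uses a path of $\mathcal S$. At most $p+\gamma p\le cp$ edges are deleted.

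The ends of a surviving edge have their representatives in the same component of $I(\mathcal P)-\mathcal S$. Every component of the surviving multigraph therefore has at most $\kappa$ vertices. Summing the expansion bound over these components shows that at least $\kappa/2$ edges were deleted. ∎

#### Without the two structures, a few linkages cannot be highly connected

Through Lemma 7, assume that $G$ has no root forest of order at least $k$ and no mixer of order $k$.

A *cone* is a node set with an *apex* that can be reached from each of its nodes by a directed path inside the set. Our first estimate uses the sampling method of Clarkson and Shor [1989].

**Lemma 4.** *Let $\mathcal U$ be a linkage. Consider disjoint cones, each meeting at most $b$ paths of $\mathcal U$, where $b\ge2$. At most $3kb|\mathcal U|$ pairs of paths of $\mathcal U$ meet a common cone.*

*Proof.* Sample each path independently with probability $1/b$. In each cone that meets exactly two sampled paths $P,Q$, take directed paths from $P$ and from $Q$ to the apex. Every node of their union outside $P$ and $Q$ has a parent in the union. Attach it to one such parent.

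The cones are disjoint, so this extends the sampled paths to a root forest. Each union is connected and is covered by the trees of its two paths, so these trees are adjacent in the contact graph.

A pair that meets a common cone thus becomes an edge with probability at least $b^{-2}(1-1/b)^{b-2}\ge1/(3b^2)$. The contact graph has treewidth less than $k$, so its expected number of edges is at most $k|\mathcal U|/b$. ∎

Fix a collection $\mathcal P$ made of $c$ linkages. Let $H$ be the subgraph formed by the nodes and edges of its paths. Each node lies on at most $c$ paths and has at most $c$ parents in $H$. We use the following parameters, all polynomial in $k$ and $c$:
$$p=3k,\qquad \tau=4k,\qquad \rho=700k^3c^4,\qquad M=3\tau p\rho^2(\tau+1)^2,\qquad t=3\tau pM^2,$$
$$\ell=(\tau+1)t,\qquad g=100k^2c^2\ell,\qquad s=cg,\qquad b=cs,\qquad L=M+g^2.$$
Note that $7kb=\rho\ell$.

We divide $H$ into cones and a remainder. Start with $W=V(H)$. For $v\in W$, let $\mathrm{An}(v)$ be the set of its $H$-ancestors in $W$, including $v$. Let $\mathcal K(v)$ be the set of paths of $\mathcal P$ that meet $\mathrm{An}(v)$. While some $v$ has $|\mathcal K(v)|\ge s$, choose the first such $v$ in topological order, remove $\mathrm{An}(v)$ from $W$, and recompute these sets. Call the removed sets $B_1,B_2,\dots$. From now on, $W$ and $\mathcal K$ have their final values.

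Each union $B_1\cup\dots\cup B_i$ is closed under $H$-ancestors. This and the choice of $v$ give three properties.

- Each $B_i$ is a cone of $H$, and no edge of $H$ goes backwards in the order $B_1,B_2,\dots,W$.
- Each $B_i$ meets at least $s$ and at most $c(s-1)+c=b$ paths of $\mathcal P$.
- Every $v\in W$ has $|\mathcal K(v)|<s$.

**Lemma 5.** *Let $\mathcal U$ consist of at most $\rho\ell$ paths from one of the linkages. Fewer than $M$ cones $B_i$ contain a directed path of $H$ that meets at least $\ell$ paths of $\mathcal U$.*

*Proof.* Suppose $M$ cones contain such a path. We construct a mixer. Call the paths of $\mathcal U$ *rows*. Choose one such directed path in each of the $M$ cones, call these *columns*, and order them as their cones are ordered.

For a column $R$, list the first $\ell$ distinct rows it meets, in order of first visit. Cut this list into consecutive batches $F_0(R),\dots,F_\tau(R)$ of size $t$. Write $R[a]$ for the first node of $R$ on row $a$. We can travel along a column from one batch to a later batch, and along a row from one column to a later column.

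*Step 1: aligning the columns.* Choose a uniform column $R_1$ and a uniform row $a_0\in F_0(R_1)$. For $j=1,\dots,\tau$, proceed as follows.

- Choose $a_j\in F_j(R_j)$ uniformly.
- Among the columns $R$ with $a_{j-1}\in F_{j-1}(R)$ and $a_j\in F_j(R)$, let $R_j^1,\dots,R_j^p,R_{j+1}$ be the $p+1$ consecutive ones that start with $R_j^1=R_j$. If there are too few, stop and fail.

We claim that the probability of reaching round $j$ with given values of $(R_j,a_{j-1})$ is at most $1/(Mt)$. This holds for $j=1$. If it holds for $j$, each value of $(R_j,a_{j-1},a_j)$ has probability at most $1/(Mt^2)$. The map from this triple to $(R_{j+1},a_{j-1},a_j)$ is injective. Summing over the $t$ possible rows $a_{j-1}\in F_{j-1}(R_{j+1})$ proves the claim for $j+1$.

At most $p|\mathcal U|^2$ triples cause failure in round $j$. That round therefore fails with probability at most
$$\frac{p\rho^2\ell^2}{Mt^2}=\frac1{3\tau}.$$
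Call a row *$j$-rare* if it belongs to some set $F_j(R)\cap F_j(R')$ of size less than $p$. There are at most $pM^2$ such rows, so $a_j$ is $j$-rare with probability at most $pM^2/t=1/(3\tau)$. We can thus fix an outcome in which no round fails and no $a_j$ with $j\ge1$ is $j$-rare.

*Step 2: building the wires.* For $1\le j<\tau$, the set $F_j(R_j^i)\cap F_j(R_{j+1}^i)$ contains $a_j$, so it has at least $p$ rows. Choose a row $a_j^i$ from it, with $a_j^1,\dots,a_j^p$ distinct. Also choose distinct rows $a_0^i\in F_0(R_1^i)$, and any rows $a_\tau^i\in F_\tau(R_\tau^i)$.

For $1\le i\le p$, *route $i$* starts at the root of row $a_0^i$. It alternates between rows and columns, passing through
$$R_1^i[a_0^i],\quad R_1^i[a_1^i],\quad R_2^i[a_1^i],\quad R_2^i[a_2^i],\quad\dots,\quad R_\tau^i[a_\tau^i].$$
Cut the sequence $B_1,B_2,\dots,W$ just before the cones of $R_2,\dots,R_\tau$. This partitions $V(H)$ into *epochs* $E_1,\dots,E_\tau$, and column $R_j^i$ lies in $E_j$. Each route visits all epochs in order.

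A node of $E_j$ lies on at most one column, at most one row $a_{j-1}^i$, and, if $j<\tau$, at most one row $a_j^i$. These carry the only pieces of routes that enter $E_j$, so the node lies on at most three routes. By Menger's theorem, the union of the routes contains $p/3=k$ disjoint directed paths from starts of routes to ends of routes. These are our wires. No edge of a route skips an epoch, so each wire visits every epoch.

*Step 3: mixing.* Every node of route $i$ in $E_j$ reaches every node of route $i'$ in $E_{j+3}$. To see this, follow route $i$ and then pass through
$$R_{j+1}^i[a_j^i],\quad R_{j+1}^i[a_{j+1}],\quad R_{j+2}^{i'}[a_{j+1}],\quad R_{j+2}^{i'}[a_{j+2}^{i'}],$$
using a column, the common row $a_{j+1}$, and another column. Then follow route $i'$. This path stays in $E_j\cup\dots\cup E_{j+3}$. Every node of a wire lies on a route, so grouping the epochs in fours gives the layers of a mixer of order $k$. This is a contradiction. ∎

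**Lemma 6.** *For every $\mathcal Q\subseteq\mathcal P$, at most $L|\mathcal Q|$ cones $B_i$ meet no path of $\mathcal P\setminus\mathcal Q$.*

*Proof.* Each such cone meets at least $s/c=g$ paths of $\mathcal Q$ from a single linkage. Fix a linkage and let $\mathcal R$ be its paths in $\mathcal Q$. It suffices to show that at most $L|\mathcal R|$ cones meet $g$ or more paths of $\mathcal R$.

Join two paths of $\mathcal R$ if they meet a common cone $B_i$. By Lemma 4, every nonempty induced subgraph of this graph has a vertex of degree at most $6kb$. So we can order $\mathcal R$ with each path having at most $6kb$ later neighbors. Charge each cone under consideration to the first path in this order that it meets. The cones charged to one path meet $\mathcal R$ only within a set $\mathcal U$ of at most $7kb=\rho\ell$ paths.

By Lemma 5, fewer than $M$ of these cones contain a directed path of $H$ meeting at least $\ell$ paths of $\mathcal U$. Suppose there are $\binom g2$ others. Each meets at least $g$ paths of $\mathcal U$, so we can greedily assign to each a different pair of paths that it meets. Shrink each cone to the union of two directed paths of $H$, one from each member of its pair to its apex. The smaller cones meet fewer than $2\ell$ paths of $\mathcal U$. Lemma 4 gives
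$$\binom g2\le3k\cdot2\ell\cdot7kb=42k^2c^2\ell g=0.42\,g^2,$$
which is false since $g\ge100$. Hence each path is charged at most $M+g^2=L$ cones. ∎

**Lemma 7.** *$\mathrm{tw}(I(\mathcal P))+1\le kbD(1+\ln n)$, where $D=cs+bc(L+2)$.*

*Proof.* Let each path of $\mathcal P$ *mark* its first node in every part $B_i$ or $W$ that it visits. Let it also mark $v$ whenever it uses an edge $u\to v$ inside $W$ with $\mathcal K(u)\ne\mathcal K(v)$. A cone has at most $b$ marked nodes. A path marks at most $s$ nodes of $W$, because $\mathcal K$ only grows along it.

*Small sets determine few marked nodes.* Let $Z\subseteq V(H)$ and let $Y$ be its closure in the DAG $H$. Every maximal segment inside $Y$ of a path of $\mathcal P$ starts in $Z$, so there are at most $c|Z|$ such segments. Thus at most $c|Z|$ paths meet $Y$, and at most $2c|Z|$ edges of $H$ have exactly one end in $Y$.

A cone that meets both $Y$ and its complement contains one of these edges. By Lemma 6, at most $Lc|Z|$ cones lie inside $Y$. Finally, $Y\cap W$ has at most $sc|Z|$ marked nodes. In total, $Y$ has at most $D|Z|$ marked nodes.

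*A balanced forest exists.* Give each node of $H$ capacity $D$, and ask for one unit of flow from the roots to each marked node. A cut that uses the node set $Z$ pays $D|Z|$, plus one for each marked node outside the closure of $Z$. By the previous paragraph, this is at least the number of marked nodes. So the flow exists.

Apply (T2) with all edges reversed. We obtain a root forest in $H$ that covers the marked nodes, with at most $D(1+\ln n)$ of them in each tree. Extend it to all of $H$ by attaching each remaining node to one of its parents in $H$.

*Each tree meets few paths.* All roots in $H$ are marked. If $u\to v$ is an edge of $H$ and $v$ is unmarked, then either both ends lie in one cone, or both lie in $W$ and $\mathcal K(u)=\mathcal K(v)$. Now let $v$ be any node, and let $u$ be the last marked node on the tree path to $v$. Every path through $v$ meets the cone of $u$ or, if $u\in W$, belongs to $\mathcal K(u)$. So each tree meets at most $bD(1+\ln n)$ paths.

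The contact graph has a tree decomposition with at most $k$ trees per bag. Replace each tree by the paths that meet it. The trees met by one path are connected in the contact graph, and two intersecting paths meet a common tree. The result is therefore a tree decomposition of $I(\mathcal P)$ with the stated bag size. ∎

#### Completing the proof

*Proof of Theorem 2.* Suppose $G$ has neither structure. By Lemmas 3 and 7, every positive integer $\kappa$ with $4\kappa\lambda<\mathrm{xw}(G)$ satisfies $\kappa\le2ckbD(1+\ln n)$ for some $c=O(\lambda^2)$. The right side is bounded by a polynomial in $k\lambda$. Hence $\mathrm{xw}(G)<(k\lambda)^C$ for an absolute constant $C$.

For the converse, fix a decomposition with ranks at most $w=\mathrm{xw}(G)$. A tree of a root forest that meets $\mathrm{cl}(Z)$ also meets $Z$. Each bag therefore meets at most $w$ trees, and replacing bags by these trees shows that the forest has order less than $w$.

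In a mixer, let $S(P,j)$ consist of the wire $P$ and all nodes reachable inside $V_j$ from $P\cap V_j$. These sets are connected and intersect pairwise, so some bag meets them all. Let this bag lie in $\mathrm{cl}(Z)$ with $|Z|\le w$. If $w<k$, then $Z$ misses some wire $P$ and some layer $V_j$. Every node of $S(P,j)$ then has a root path avoiding $Z$, a contradiction. ∎

### Proof of Theorem 3

Apply Theorem 2 with $k$ a sufficiently large polynomial in $m$. We treat the two outcomes separately. Internal nodes that receive no mechanism below are constant.

#### Root forests

We cannot choose the directions of edges, so we first force some of them to point at each other. A *diamond* is a cycle $p_1p_2q_2q_1$ together with an *entry* adjacent to $p_1,p_2$ and an *exit* adjacent to $q_1,q_2$. Replace each edge of $J$ by three diamonds joined in series by edges. The resulting graph $J'$ is planar, has maximum degree three, and has $O(m)$ vertices.

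The advice consists of the forest and a grid minor of its contact graph, as provided by (T3). A minor of maximum degree three yields a subdivision, so we can compute a subdivision of $J'$ in the contact graph. Choose an edge of $G$ for each of its edges. In each tree, take the smallest subtree joining the at most three ends of chosen edges. This gives a subgraph of $G$ whose skeleton is a subdivision of $J'$. Each tree contains at most one of its nodes of degree three.

In each subdivided diamond, let $v$ be the topologically last node of the cycle. Both cycle edges at $v$ point into $v$. Choose $p_i\ne v$ and $q_j\ne v$. Keep the branch from the entry to $p_i$, the side of the cycle from $p_i$ to $q_j$ that contains $v$, and the branch from $q_j$ to the exit. Delete the rest of the diamond.

The remaining subgraph $S$ is an oriented subdivision of $J$. Only whole branches were deleted, so each tree meets $S$ in a subtree or not at all. Call a node a *fork* if it has no incoming edge in $S$. A fork is the top of its subtree, so the tree path from the root to the fork has no other node in $S$. Let these paths copy their roots. The forks now carry the values of distinct roots.

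Call an interior node of a subdivided edge a *collider* if both of its edges in $S$ point into it. An edge $xy$ of $J$ has become a path with colliders $v_1,\dots,v_r$ in order from $x$ to $y$, where $r\ge3$. There is exactly one fork between consecutive colliders. The fork between $v_1$ and $v_2$ is a *port* of $x$, and the fork between $v_{r-1}$ and $v_r$ is a port of $y$. Using only inputs in $S$, assign mechanisms as follows.

- A node with one input copies it.
- Each collider $v_2$ tests that its inputs are not both $1$.
- Every other node with several inputs and no outgoing edge tests that its inputs are equal.
- A node with two inputs and one outgoing edge computes their conjunction.

The evidence $\mathbf e$ says that all tests succeed.

Consider the node representing $x$. Each path from it to the nearest collider either is directed away from it or contains exactly one interior fork. In both cases, the test at that collider equates the port with the value carried by the edge of this path at $x$. If $x$ computes a conjunction, $\mathbf e$ therefore makes its outgoing port the conjunction of its other two ports. Let $U_x$ be the root of the outgoing port. Otherwise $\mathbf e$ makes all ports of $x$ equal, and we let $U_x$ be the root of any of them.

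Under $\mathbf e$, the value $U_x=1$ forces all ports of $x$ to be $1$. The tests along an edge forbid both of its ports from being $1$. So $\{x:U_x=1\}$ is independent. Conversely, given an independent set, give all ports of $x$ the value $U_x$, and give each other fork the value that its equality tests require. All tests then succeed.

#### Mixers

Let $h=m+2$. We may assume $k\ge165h^6$. Keep only $h$ wires, and let each wire node copy its predecessor by default. We regard the wires as one-bit registers $z_1,\dots,z_h$, initialized by their roots.

A *rung* from wire $i$ to wire $j\ne i$ is a directed path of the mixer, inside one layer, that joins them and has no interior node on a kept wire. By Definition 3, the rungs of each layer define a strongly connected digraph on the registers.

We activate at most one rung per layer. Its interior nodes copy their predecessors. Its last node applies a Boolean function $\varphi$ to its predecessor on the rung and its predecessor on wire $j$. The layer then executes the instruction $z_j\leftarrow\varphi(z_i,z_j)$. The available pairs $(i,j)$ change from layer to layer and are outside our control. We handle this with the local expansion argument of Babai [1991].

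**Lemma 8.** *Any $16h^5$ consecutive layers can apply any invertible linear map over $\mathbb F_2$ to the registers.*

*Proof.* Let $\Omega=\mathrm{GL}_h(\mathbb F_2)$. Fix a layer, and call the additions $z_j\leftarrow z_j+z_i$ offered by its rungs *generators*.

Take a directed path $i_0,\dots,i_r$ in the rung digraph. Apply its generators in order, and then undo all but the last in reverse order. The net effect is to add $z_{i_0}+\dots+z_{i_{r-1}}$ to $z_{i_r}$. Doing the same for $i_1,\dots,i_r$ leaves only $z_{i_0}$ added. So any addition of one register to another is a product of at most $4h$ generators. Gaussian elimination uses at most $h^2$ additions. Every element of $\Omega$ is thus a product of at most $4h^3$ generators.

Let $K\subseteq\Omega$ be the set of maps achievable by a run of layers ending just before the fixed one, and suppose $|K|\le|\Omega|/2$. By averaging, some $A\in\Omega$ has $|AK\setminus K|\ge|K|/2$. Writing $A$ as a product of at most $4h^3$ generators $A_i$, we have
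$$|AK\setminus K|\le\sum_i|A_iK\setminus K|.$$
Some generator therefore has $|A_iK\setminus K|\ge|K|/(8h^3)$. The layer may apply this generator or do nothing, so it enlarges $K$ by a factor of at least $1+1/(8h^3)$.

Since $(1+1/(8h^3))^{8h^5}\ge2^{h^2}>|\Omega|$, any $8h^5$ consecutive layers achieve more than half of $\Omega$. The product of two subsets that each contain more than half of a finite group is the whole group. ∎

A block of $33h^5$ layers can now execute any instruction on any two registers. It permutes the registers onto the ends of a rung in its middle layer, activates that rung, and undoes the permutation. The advice lists the rungs to activate for each block and each ordered pair of registers.

Use one register for each vertex $x$ of $J$, and let $U_x$ be its root. Use two further registers $y$ and $z$. First set $z\leftarrow1$. Then, for each edge $xx'$, execute
$$y\leftarrow z_x,\qquad y\leftarrow y\wedge z_{x'},\qquad z\leftarrow z\wedge\neg y.$$
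There are at most $5h$ instructions, so $165h^6$ layers suffice. The evidence sets the last node of the wire of $z$ to $1$. It holds exactly when $\{x:U_x=1\}$ is independent. This proves Theorem 3. ∎

### Proof of Theorem 4

Independent set is NP-complete on planar graphs of maximum degree three [Garey and Johnson, 1977]. So a 3-CNF with $q$ clauses can be converted in polynomial time into an integer $a$ and such a graph $J$, with no isolated vertices and at most $m=q^{O(1)}$ vertices. The formula is satisfiable exactly when the independence number $\alpha$ of $J$ is at least $a$.

Suppose $\mathrm{xw}(G)\ge(m\lambda)^{C_0}$, where $C_0$ is the constant of Theorem 3, and apply that theorem. Put $\mu=2^{n+3}$. Set $\Pr(U_x=1)=\mu/(1+\mu)$ for each $x$, and make all other roots uniform. Let $v=|V(J)|$. There are at most $2^v$ independent sets. Given any one of them, the other roots produce $\mathbf e$ with probability at least $2^{v-n}$. Therefore
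$$2^{v-n}\mu^{\alpha}\le(1+\mu)^v\Pr(\mathbf e)\le2^v\mu^{\alpha}.$$
Put $\theta=2^{v-n}\mu^a/(1+\mu)^v$. Then $\Pr(\mathbf e)\ge\theta$ if $\alpha\ge a$, and $\Pr(\mathbf e)\le\theta/8$ otherwise. An estimator distinguishes these cases.

We may take $m\ge q$, so $q\le m\le n$. Hard-wiring $G$ and the advice thus gives a circuit of size at most $\sigma^{C_1}$ for 3-CNFs with $q$ clauses, where $C_1$ is an absolute constant. Choose the least $q$ that is large enough for Hypothesis H and satisfies $q^\varepsilon\ge C_1\log\sigma$. The circuit then contradicts the hypothesis. Hence
$$\mathrm{xw}(G)<(m\lambda)^{C_0}\le(\log\sigma)^{O(1)}.\qquad∎$$

*Proof of Corollary 1.* Substitute this bound into Theorem 1(b) and use $\log n\le\log\sigma$. ∎

*Proof of Corollary 2.* Each of statements 2–5 implies the one before it. Statement 1 gives estimators of size quasi-polynomial in $\|G\|$, so it implies statement 6 by Theorem 4. Statement 6 implies statement 5 by Theorem 1(b), since $d$ and $\|G\|$ are at most polynomial in the input size. ∎

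### Proof of Theorem 5

Suppose $\mathrm{xw}(G)\ge(m\lambda)^{C_0}$. Apply Theorem 3 to a hexagonal grid $J$ with at most $m$ vertices and treewidth $\Omega(\sqrt m)$, and make all roots uniform. Take a DNNF of size at most $\sigma$ for the support. Condition it on $\mathbf e$ and existentially quantify all variables other than the $U_x$.

By (T4), this gives a DNNF of size $O(\sigma)$ for
$$\bigwedge_{xy\in E(J)}(\neg U_x\vee\neg U_y).$$
After complementing the variables, this is a monotone CNF of arity two and degree at most three. By (T4) again, $\sqrt m=O(\log\sigma)$. This fails when $m$ is a sufficiently large constant multiple of $(\log\sigma)^2$. For that $m$ we conclude $\mathrm{xw}(G)<(m\lambda)^{C_0}\le(\log\sigma)^{O(1)}$. The time bound follows from Theorem 1(b). ∎

## B Tightness of Bounds

Three examples show that the form of Theorem 2 is forced. We use one observation twice. If $G$ is planar with all roots on the outer face, then every contact graph is outerplanar, so every root forest has order at most two.

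**Root forests are needed.** Take an $r\times r$ grid. Make each vertex a root, and replace each edge by a common child of its ends. Attaching each child to one parent gives a root forest of order $r$, while $\lambda=O(\log r)$. Directed paths have at most two nodes, so there is no mixer of order three.

**Mixers are needed.** Direct the edges of an $r\times r$ grid rightwards and downwards, and start each row and column at a new root. All roots lie on the outer face, and $\lambda=O(\log r)$. The unions of one row and one column are connected and intersect pairwise, so any decomposition has a bag that meets them all. A set $Z$ of fewer than $r$ nodes misses some row and some column, and then so does $\mathrm{cl}(Z)$. Hence $\mathrm{xw}(G)\ge r$, although every root forest has order at most two.

**The dependence on $\lambda$ is needed.** Take a complete binary tree of depth $r$, directed from its leaves to its top. Add a common child for each two consecutive nodes on a level. This graph is planar with all roots on the outer face, and $\lambda=\Theta(r)$.

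It has no mixer of order three. The added nodes have no children, so wires would use only tree nodes in the first two layers. A directed path between tree nodes must follow the unique route upwards. A path in the first layer that starts on one wire and ends at a tree node would therefore stay on that wire.

On the other hand, $\mathrm{cl}(Z)$ contains at most $2|Z|$ tree nodes, and hence at most $5|Z|$ nodes in all. The lower half of the levels, together with disjoint upward paths, gives a grid minor of side $\Omega(r)$. Every decomposition thus has a bag of size $\Omega(r)$, and so of rank $\Omega(r)$. We conclude that $\mathrm{xw}(G)=\Omega(\lambda)$, although $G$ contains neither structure of order three.
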